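# Size-Independent Training of Neural ODEs on Arbitrary Graphs: A Sharp Criterion and the Degree Exponent 5/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Differential Equations (GNDEs) scale to large graphs only if they can be trained with a fixed number of solver steps and from a small part of the graph. We determine the graph families on which this is possible. Let $\mathbf L$ be the symmetric normalized adjacency matrix and let $\omega=(\mathbf I-\mathbf L/2)^{-1}\mathbf 1$. For an arbitrary family of graphs, we prove that four properties are equivalent: Euler gradients converge uniformly over the family; gradients can be estimated from a bounded number of nodes; approximately stationary parameters can be found from a bounded number of nodes; and the squares $\omega_i^2$ are uniformly integrable. The upper and lower bounds behind this criterion are quantitative and assume no graphon. When the degrees, divided by the minimum degree, have a bounded $p$-th moment, the worst-case gradient error of $M$ Euler steps is $\Theta(M^{-\min\{1,2p-2\}})$, and accuracy $\varepsilon$ requires reading $\varepsilon^{-\max\{2,1/(p-1)\}+o(1)}$ nodes. Power-law graphs therefore undergo a transition at degree exponent $5/2$. In contrast, discretize-then-optimize (DTO) and optimize-then-discretize (OTD) gradients agree to order $1/M$ on every graph, even when both are far from the true gradient.

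## 1 Introduction

GNDEs (Poli et al., 2019) are Neural ODEs (Chen et al., 2018) whose velocity field is a Graph Neural Network (GNN). Each gradient requires a forward solve and an adjoint solve on the whole graph. One would like to fix the solver once, learn the parameters from a small sample, and use them on graphs of any size.

Yan, Wang and Tang (2026), building on Yan, Kulick and Tang (2025), analyzed this *zero-shot size transfer* for sparse random graphs sampled from a graphon. They proved convergence of trajectories, adjoints and Euler discretizations for fixed parameters. In their model all degrees are comparable with high probability, and their discretization bounds for gradients contain a factor $\alpha_n^{-1/2}$, where $\alpha_n$ is the sparsity parameter. This leaves a basic question open: *which property of a graph decides whether a GNDE can be trained on it with resources that do not depend on its size?*

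We show that the deciding property is the weight of the hubs. A node with $d$ neighbors of low degree receives a signal of size $\sqrt d$. An error $\eta$ at its neighbors can therefore change the derivative of its activation by $\min\{1,\eta\sqrt d\}$. In the gradient, this change is multiplied by a forward signal and an adjoint signal, each of size $\sqrt d$. Writing $\omega_i$ for the signal size at node $i$ leads to the *hub profile*

$$
\rho_\omega(\eta):=\frac1n\sum_{i=1}^n\omega_i^2\min\{1,\eta\,\omega_i\}.\tag{1}
$$

We prove that this function governs the gradient error of a parameter perturbation of size $\eta$, of $1/\eta$ Euler steps, and of the best algorithm that reads about $\eta^{-2}$ nodes.

**Contributions.**

- **A necessary and sufficient condition.** Size-independent training is possible on a family of graphs exactly when the squared Katz centralities of $\mathbf L$ are uniformly integrable (Theorem 1, Section 4).
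- **Temporal discretization.** We bound the Euler gradient error from above and below on every graph (Theorem 2, Section 5). DTO–OTD consistency requires no condition on the graph (Theorem 3).
- **Training from a sample.** One sample of about $\eta^{-2}$ nodes determines the target gradient to accuracy $\mathcal O(\rho_\omega(\eta))$ at all parameters simultaneously, including trained ones (Theorems 4 and 5, Section 6). A corresponding lower bound holds for all adaptive algorithms (Theorem 6).
- **A transition in the degree distribution.** We find the optimal exponents under every degree moment. Unbiased gradients of bounded variance and cost exist above moment $3/2$ and fail to exist below it (Theorem 7, Section 7).

**Related work.**

*1) Size transferability.* Graphon limits yield transfer bounds for GNNs (Ruiz et al., 2020; Keriven et al., 2020), for their gradients (Cerviño et al., 2023), and for GNDEs in the two works above. These are sufficient conditions within a generative model. Laber et al. (2026) found experimentally that hubs are the hardest nodes to predict when Neural ODEs are moved to larger networks.

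*2) Sampling algorithms.* Neighbor sampling gives biased but consistent gradients (Chen and Luss, 2018). The closest complexity result is due to Sato et al. (2022). They approximate an $L$-layer GNN and its gradient with $\varepsilon^{-2L}$ queries up to logarithms, under an additional condition in the case of symmetric normalization. They also prove an $\varepsilon^{-2}$ lower bound and several impossibility results. Our exponents do not depend on depth, hold in continuous depth, and allow unbounded degree ratios.

*3) Nonlinear Monte Carlo.* Our estimator builds on multilevel Picard approximation (Hutzenthaler et al., 2020; Giles et al., 2019), randomized telescoping (McLeish, 2011; Rhee and Glynn, 2015), and its recursive use at fixed depth (Syed and Wang, 2023). Expansion around a preliminary estimate is also a known device (Blanchet et al., 2015; see arXiv:2612.19370 for semilinear PDEs). The difficulty here is that the effective curvature at hubs is unbounded, and the recursion can revisit a hub arbitrarily often.

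*4) Adjoints of Neural ODEs.* DTO and OTD are compared by Gholami et al. (2019), Onken and Ruthotto (2020), and Gao et al. (2025). Our concern is uniformity in the graph.

**Organization.** Sections 2 and 3 describe the setting. Section 4 states the criterion. Sections 5 and 6 give the quantitative bounds, and Section 7 applies them to degree distributions. Proofs are in the appendices.

## 2 Notation and Preliminaries

### 2.1 Basic notations

Let $[n]:=\{1,\dots,n\}$. We write $|\cdot|$ for the Euclidean norm and $\odot$ for the entrywise product. For vectors or matrices with $n$ rows, $\langle\cdot,\cdot\rangle_n$ is the Frobenius inner product divided by $n$, and $\|\cdot\|_n$ is the associated norm. Inequalities between vectors are entrywise. A constant $B\ge7$ bounds the quantities in our assumptions.

### 2.2 Graphs and envelopes

A graph $\mathcal G$ on $[n]$ has a symmetric nonnegative adjacency matrix $\mathbf W$ and degrees $d_i:=\sum_j\mathbf W_{ij}$. Set $\mathbf L_{ij}:=\mathbf W_{ij}/\sqrt{d_id_j}$, with zero rows and columns at isolated nodes. The spectral norm of $\mathbf L$ is at most one. The disjoint union of $k$ copies of $\mathcal G$ is denoted by $k\mathcal G$.

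An *envelope* of $\mathcal G$ is a vector $\omega\in\mathbb R^n$ such that

$$
\omega\ge\mathbf 1,\qquad \mathbf L\omega\le2\omega,\qquad\|\omega\|_n^2\le B .
$$

We use two examples.

- **Katz envelope.** Following Katz (1953), set $\omega^K:=\sum_{0\le k<K}2^{-k}\mathbf L^k\mathbf 1$ for $1\le K\le\infty$. Then $\|\omega^K\|_n\le2$ and $\mathbf L\omega^K=2(\omega^{K+1}-\mathbf 1)$. Hence $\omega^\infty$ is an envelope of *every* graph. So is $\omega^K$ once $2^K\ge\sqrt n$, because $\mathbf L^K\mathbf 1\le\sqrt n\,\mathbf 1$.
- **Degree envelope.** If $d_{\min}>0$, then $\omega_i:=\sqrt{d_i/d_{\min}}$ satisfies $\mathbf L\omega=\omega$. It is an envelope when the average degree is at most $Bd_{\min}$.

For any $\omega\ge\mathbf 1$, the profile (1) is nondecreasing and satisfies

$$
\rho_\omega(\eta)\ge\eta,\qquad\rho_\omega(t\eta)\ge t\rho_\omega(\eta),\qquad t,\eta\in[0,1].\tag{2}
$$

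We abbreviate $\rho_K:=\rho_{\omega^K}$. This function is the same for $\mathcal G$ and $k\mathcal G$.

## 3 Graph Neural Differential Equations and Their Training

### 3.1 Formulation

We use the spectral architecture of Yan, Wang and Tang (2026). For $\mathbf X^{(0)}=\mathbf X\in\mathbb R^{n\times F}$ and $\ell\in[L]$, let

$$
\widetilde{\mathbf X}^{(\ell)}_f:=\sum_{g=1}^F\sum_{k=0}^{K-1}h^{(\ell,t)}_{fgk}\mathbf L^k\mathbf X^{(\ell-1)}_g,\qquad \mathbf X^{(\ell)}:=\sigma(\widetilde{\mathbf X}^{(\ell)}).
$$

The filters are $h=h_0+\sum_{s=1}^S\theta_sh_s$, where $h_0,\dots,h_S$ are given and $\theta\in\Theta:=[-1,1]^S$. This covers fully trainable constant filters as well as splines in time. With $\mathrm{GNN}(\mathbf X;t,\theta):=\mathbf X^{(L)}$, the GNDE and its loss are

$$
\frac{d}{dt}\mathbf X(t)=\mathrm{GNN}(\mathbf X(t);t,\theta),\qquad\mathbf X(0)=\mathbf Z,\qquad J(\theta):=\tfrac12\|\mathbf X(T)-\mathbf Y\|_n^2 .
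$$

The following assumptions hold throughout.

- **AS0.** The entries of $h_0,\dots,h_S$ are bounded by $B$ and $B$-Lipschitz in $t$.
- **AS1.** The activation is $C^3$, and $|\sigma(0)|,|\sigma'|,|\sigma''|,|\sigma'''|\le B$.
- **AS2.** The entries of the data $\mathbf Z,\mathbf Y$ are bounded by $B$.

AS1 covers softplus, tanh and GELU. An *architecture* is a choice of $B,F,K,L,S,T,\sigma$ and $h_0,\dots,h_S$. The letter $C$ denotes constants depending only on $B,F,K,L,S,T$ and on the exponents $\delta,p$ when these appear. They never depend on the graph.

### 3.2 DTO and OTD

Let $\mathcal D_X:=(\partial_{\mathbf X}\mathrm{GNN})^*$ and $\mathcal D_\theta:=\frac1n(\partial_\theta\mathrm{GNN})^*$, with adjoints taken in the Frobenius inner product. A superscript $(t)$ means evaluation at $(\mathbf X(t),t)$. The exact gradient is given by

$$
-\frac d{dt}\mathbf A=\mathcal D_X^{(t)}\mathbf A,\qquad\mathbf A(T)=\mathbf X(T)-\mathbf Y,\qquad\nabla J=\int_0^T\mathcal D^{(t)}_\theta\mathbf A(t)\,dt .
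$$

Let $\kappa:=T/M$ and $t_m:=m\kappa$, and let $\mathbf X^{[m]}$ be the explicit Euler iterates. A superscript $[m]$ on an operator means evaluation at $(\mathbf X^{[m]},t_m)$. Starting from $\mathbf G^{[M]}=\mathbf A^{[M]}=\mathbf X^{[M]}-\mathbf Y$, the two methods compute

$$
\begin{aligned}
\mathbf G^{[m]}&=(\mathbf I+\kappa\mathcal D_X^{[m]})\mathbf G^{[m+1]},&\qquad g_M^{\rm DTO}&=\kappa\sum_{m=0}^{M-1}\mathcal D_\theta^{[m]}\mathbf G^{[m+1]},\\
\mathbf A^{[m]}&=(\mathbf I+\kappa\mathcal D_X^{[m+1]})\mathbf A^{[m+1]},& g_M^{\rm OTD}&=\kappa\sum_{m=0}^{M-1}\mathcal D_\theta^{[m]}\mathbf A^{[m]} .
\end{aligned}
$$

We write $g_M$ for either gradient.

### 3.3 Training from a sample

Since $J$ is nonconvex, we measure the outcome of training by the stationarity gap on the *target* graph,

$$
\mathrm{Gap}(\theta):=\max_{\theta'\in\Theta}\langle\nabla J(\theta),\theta-\theta'\rangle .
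$$

An algorithm *reads* node $i$ when it looks at row $i$ of $\mathbf Z$ or $\mathbf Y$. Our lower bounds count only the nodes read. The algorithm may know the entire graph and may be randomized and adaptive.

Our upper bounds also control *cost*. Given an envelope, let $\nu$ be the distribution with $\nu_i\propto\omega_i^2$. Let $\mathbf P$ be the Markov chain that *jumps* from $i$ to $j$ with probability $\mathbf L_{ij}\omega_j/(2\omega_i)$ and otherwise *rests* at $i$. This chain is reversible with respect to $\nu$. Unit cost is charged for drawing from $\nu$, taking a step of $\mathbf P$, looking up $\omega_i$, reading a node, evaluating $\sigma,\sigma',\sigma''$ or a filter, and each arithmetic operation or uniform random number. The numbers $\|\omega\|_n$ and $\rho_\omega(\eta)$ are given.

For the degree envelope of an unweighted graph, these operations amount to sampling uniform edges and uniform neighbors. For the Katz envelope, they are available after $\mathcal O(\log n)$ passes over the edges. These passes are made once and involve neither data nor parameters.

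## 4 A Criterion for Size-Independent Training

**Theorem 1** (Proof in Appendix D). *Let $\mathfrak F$ be any family of graphs. The following are equivalent, where (b)–(e) are required for every architecture, uniformly over $\mathcal G\in\mathfrak F$ and over the data.*

*(a) The squared Katz centralities are uniformly integrable:*

$$
\lim_{R\to\infty}\ \sup_{\mathcal G\in\mathfrak F}\ \frac1n\sum_{i:\ \omega_i^\infty>R}(\omega_i^\infty)^2=0 .
$$

*(b) The maps $\theta\mapsto\nabla J(\theta)$ are equicontinuous.*

*(c) $\sup_\theta|g_M(\theta)-\nabla J(\theta)|\to0$ as $M\to\infty$.*

*(d) For each $\varepsilon>0$ and $\theta$, an estimate with $\mathbb E|\hat g-\nabla J(\theta)|\le\varepsilon$ can be obtained by reading a bounded expected number of nodes.*

*(e) For each $\varepsilon>0$, parameters with $\mathbb E\,\mathrm{Gap}(\hat\theta)\le\varepsilon$ can be obtained by reading a bounded expected number of nodes.*

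Condition (a) involves only the graphs. It does not require them to converge, to be random, or to have a common density. The equivalence of (c) and (e) says that the two approximations used to scale up GNDEs, a fixed solver and a small sample, succeed on the same families.

## 5 Discretization Analysis

### 5.1 Gradient error of Euler's method

**Theorem 2** (Proof in Appendices A and C). *For every graph, every envelope $\omega$, and $|\theta-\theta'|\le\eta\le1$,*

$$
|\nabla J(\theta)-\nabla J(\theta')|\le C\rho_\omega(\eta),\qquad|g_M(\theta)-\nabla J(\theta)|\le C\rho_\omega(1/M).\tag{3}
$$

*Conversely, for each $K$ there is an architecture with $S=1$ such that, on every graph and for suitable data,*

$$
|\nabla J(\eta)-\nabla J(0)|\ge\tfrac15\rho_K(\eta),\qquad|g_M(0)-\nabla J(0)|\ge\tfrac1{20}\rho_K(1/M)\quad(M\ge2).\tag{4}
$$

The forward Euler error is $\mathcal O(1/M)$ on every graph, by (8) below. The loss of accuracy in (4) is thus specific to gradients.

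### 5.2 DTO versus OTD

**Theorem 3** (Proof in Appendix A). *On every graph and for $0\le m<M$,*

$$
\|\mathbf G^{[m]}-\mathbf A^{[m]}\|_n\le\frac CM,\qquad\big|\kappa\mathcal D_\theta^{[m]}\mathbf G^{[m+1]}-\kappa\mathcal D_\theta^{[m]}\mathbf A^{[m]}\big|\le\frac C{M^2}.
$$

*The same bounds hold for ReLU with any fixed value $\sigma'(0)\in[0,1]$.*

This removes the sparsity factor, the logarithms and the random graph model from Theorems 9 and 10 of Yan, Wang and Tang (2026). It also shows that agreement of DTO and OTD does not certify accuracy. On a star with $M^2$ leaves, the two gradients differ by $\mathcal O(1/M)$, while (4) with $K=2$ shows that both can have an error of order one.

## 6 Sampling Analysis

### 6.1 Estimation of gradients

**Theorem 4** (Proof in Appendix B). *Let $\omega$ be an envelope, $\theta\in\Theta$ and $\delta\in(0,1]$.*

1. *For each $\eta\in(0,1]$, there is an estimator of expected cost at most $C\eta^{-2-\delta}$ with*
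$$
\big(\mathbb E|\hat g-\nabla J(\theta)|^2\big)^{1/2}\le C\rho_\omega(\eta).
$$
2. *There is an estimator with*
$$
\mathbb E\hat g=\nabla J(\theta),\qquad\mathbb E|\hat g|^2\le\frac Cn\sum_i\omega_i^3,\qquad\mathbb E[\mathrm{cost}]\le\frac Cn\sum_i\omega_i^{3+\delta}.
$$

In the second statement the mean is the continuous-time gradient on the full graph. There is neither a sampling bias nor a discretization bias.

### 6.2 Zero-shot transfer of trained parameters

Trained parameters depend on the sample, so a bound for fixed $\theta$ does not apply to them. The next result is uniform in $\theta$.

**Theorem 5** (Proof in Appendix B). *Let $\omega$ be an envelope and $\delta,\eta\in(0,1]$. There is a random set of nodes, drawn independently of the data and of expected size at most $C\eta^{-2-\delta}$, from whose data one can compute a map $\hat g:\Theta\to\mathbb R^S$ and a point $\hat\theta\in\Theta$ with*

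$$
\mathbb E\sup_{\theta\in\Theta}|\hat g(\theta)-\nabla J(\theta)|\le C\rho_\omega(\eta),\qquad\mathbb E\,\mathrm{Gap}(\hat\theta)\le C\rho_\omega(\eta).
$$

*The bound on the gap can also be attained, with fresh samples at each iteration, at total expected cost $C\eta^{-4-\delta}$.*

The map $\hat g$ is a multilevel estimator. It differs from the gradient of a GNDE run on the induced subgraph.

### 6.3 Lower bounds

A size-independent method should work equally well on $\mathcal G$ and on $k\mathcal G$, which has the same structure. This requirement gives a lower bound for each graph.

**Theorem 6** (Proof in Appendix C). *There is an absolute constant $c>0$, and for each $K$ an architecture with time-independent filters, with the following property. Let $\mathcal G$ be any graph, $\eta\in(0,1]$ and $k\ge(c\eta)^{-2}$. Suppose an algorithm on $k\mathcal G$ reads at most $c\eta^{-2}$ nodes in expectation on every input. According as it outputs $\hat g$ or $\hat\theta$, there are data for which*

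$$
\mathbb E|\hat g-\nabla J(0)|\ge c\rho_K(\eta)\qquad\text{or}\qquad\mathbb E\,\mathrm{Gap}(\hat\theta)\ge c\rho_K(\eta).
$$

## 7 Degree Distributions

For $p\ge1$, let $\mathfrak G_p$ be the class of graphs with $d_{\min}>0$ and $\frac1n\sum_i(d_i/d_{\min})^p\le B$.

**Theorem 7** (Proof in Appendix D). *Let $p>1$ and $r:=\min\{1,2p-2\}$. In the worst case over $\mathfrak G_p$ and the data, the following hold. Upper bounds apply to every architecture, and lower bounds to the architectures of Theorems 2 and 6 with $K=2$.*

1. *The gradient error of DTO and of OTD is of exact order $M^{-r}$.*
2. *To estimate the gradient within $\varepsilon$, or to reach expected gap $\varepsilon$, it suffices to read $C\varepsilon^{-2/r-\delta}$ nodes for any $\delta>0$. It is necessary to read $\Omega(\varepsilon^{-2/r})$ nodes as $\varepsilon\to0$.*
3. *If $p>3/2$, there is an unbiased gradient estimator of bounded variance and bounded expected cost, so gradient estimation has complexity $\Theta(\varepsilon^{-2})$. If $p<3/2$, there is no such estimator.*

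*On $\mathfrak G_1$, all five properties in Theorem 1 fail.*

**Power laws.** A degree distribution with density exponent $\tau$ has finite $p$-th moment for $p<\tau-1$, so the transition lies at $\tau=5/2$. It is already visible on the weighted graphs $\mathbf W_{ij}=w_iw_j$ with $w_i=i^{-1/(\tau-1)}$ and $\tau>2$. Here $\mathbf L$ is a rank-one projection, and for every $2\le K\le\infty$ the entry $\omega_i^K$ is comparable to $(n/i)^{1/(2\tau-2)}$. Summing (1) gives, for $\eta\le1/2$,

$$
\sup_n\rho_K(\eta)\asymp
\begin{cases}\eta,&\tau>5/2,\\ \eta\log(1/\eta),&\tau=5/2,\\ \eta^{2(\tau-2)},&2<\tau<5/2.\end{cases}
$$

**Sparse graphon samples.** In the model of Yan, Wang and Tang (2026), the degree function is at least $c_{\min}>0$. Given its latent position, each node has a binomial degree with mean between $c_{\min}\alpha_n(n-1)$ and $\alpha_n(n-1)$. Chernoff's bound gives $d_{\max}/d_{\min}\le3/c_{\min}$ outside an event of probability $2n\exp(-c_{\min}\alpha_n(n-1)/12)$. The degree envelope is then bounded, so $\rho_\omega(\eta)=\mathcal O(\eta)$. Estimate (9) therefore also removes the factor $\alpha_n^{-1/2}$ from their Theorem 8.

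**Scope.** The results concern the worst case over data and parameters, and the lower bounds use a centered softplus activation. On an individual graph, the upper and lower bounds involve $\rho_\omega$ and $\rho_K$, which need not be comparable. We do not determine whether the loss $\delta$ can be removed for $p\le3/2$. The constants grow rapidly with $T$ and $L$. Finally, the obstruction concerns gradients and stationarity: the loss value itself can be estimated within $\varepsilon$ at cost $C\varepsilon^{-2-\delta}$ on every graph (Appendix B.3).

## References

- J. Blanchet, N. Chen and P. Glynn. Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions. *Winter Simulation Conference*, 2015.
- J. Cerviño, L. Ruiz and A. Ribeiro. Learning by transference: training graph neural networks on growing graphs. *IEEE Trans. Signal Process.*, 2023.
- J. Chen and R. Luss. Stochastic gradient descent with biased but consistent gradient estimators. arXiv:1807.11880, 2018.
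- R. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.
- T. Gao, S. Sun, H. Liu and H. Gao. Global convergence in neural ODEs: impact of activation functions. arXiv:2509.22436, 2025.
- A. Gholami, K. Keutzer and G. Biros. ANODE: unconditionally accurate memory-efficient gradients for neural ODEs. arXiv:1902.10298, 2019.
- M. Giles, A. Jentzen and T. Welti. Generalised multilevel Picard approximations. arXiv:1911.03188, 2019.
- M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen and P. von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. *Proc. R. Soc. A*, 2020.
- L. Katz. A new status index derived from sociometric analysis. *Psychometrika*, 1953.
- N. Keriven, A. Bietti and S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.
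- M. Laber, T. Eliassi-Rad and B. Klein. When do neural ordinary differential equations generalize on complex networks? arXiv:2602.08980, 2026.
- D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.*, 2011.
- D. Onken and L. Ruthotto. Discretize-optimize vs. optimize-discretize for time-series regression and continuous normalizing flows. arXiv:2005.13420, 2020.
- M. Poli et al. Graph neural ordinary differential equations. arXiv:1911.07532, 2019.
- S. Reddi, S. Sra, B. Póczos and A. Smola. Stochastic Frank–Wolfe methods for nonconvex optimization. *Allerton*, 2016.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- L. Ruiz, L. Chamon and A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020.
- R. Sato, M. Yamada and H. Kashima. Constant time graph neural networks. *ACM TKDD*, 2022.
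- Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.
- Tangent-Actor: learning to linearize high-dimensional semilinear PDEs. arXiv:2612.19370, 2026.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- M. Yan, C. Kulick and S. Tang. On the convergence and size transferability of continuous-depth graph neural networks. arXiv:2510.03923, 2025.
- M. Yan, Z. Wang and S. Tang. Zero-shot size transfer for neural ODEs on sparse random graphs: graphon limits and adjoint convergence. arXiv:2606.26662, 2026.

## Appendix A. Weighted Stability Estimates

For an envelope $\omega$, define

$$
\|\mathbf X\|_{\infty,\omega}:=\max_{i,f}\frac{|\mathbf X_{if}|}{\omega_i},\qquad\|\mathbf X\|_{1,\omega}:=\frac1n\sum_{i,f}\omega_i|\mathbf X_{if}| .
$$

These norms are dual under $\langle\cdot,\cdot\rangle_n$, and $\|\mathbf X\|_{1,\omega}+\|\mathbf X\|_n\le C\|\mathbf X\|_{\infty,\omega}$. The matrix $\mathbf L$ is symmetric and nonnegative with $\mathbf L\omega\le2\omega$, so it has operator norm at most $2$ in both weighted norms.

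Write $\widehat{\mathbf X}^{(\ell)}:=\sigma'(\widetilde{\mathbf X}^{(\ell)})$ and $\mathbf A^{(L)}:=\mathbf A$. The chain rule gives $\mathcal D_X\mathbf A=\mathbf A^{(0)}$, where

$$
\mathbf A_g^{(\ell-1)}=\sum_{f,k}h_{fgk}^{(\ell,t)}\mathbf L^k\big(\widehat{\mathbf X}^{(\ell)}_f\odot\mathbf A_f^{(\ell)}\big),\tag{5}
$$

and

$$
[\mathcal D_\theta\mathbf A]_s=\sum_{\ell,f,g,k}h^{(\ell,t)}_{s,fgk}\big\langle\mathbf L^k\mathbf X_g^{(\ell-1)},\widehat{\mathbf X}_f^{(\ell)}\odot\mathbf A_f^{(\ell)}\big\rangle_n .\tag{6}
$$

Thus $\mathcal D_X$ has norm at most $C$ in all three norms. In $\|\cdot\|_{\infty,\omega}$, each layer has linear growth, is $C$-Lipschitz in $\mathbf X$, and is $C$-Lipschitz in $(t,\theta)$ on bounded sets. Grönwall's inequality and its discrete version yield

$$
\|\mathbf X(t)\|_{\infty,\omega}+\|\mathbf X^{[m]}\|_{\infty,\omega}+\|\mathbf A(t)\|_{\infty,\omega}\le C,\qquad\|\mathbf X(t;\theta)-\mathbf X(t;\theta')\|_{\infty,\omega}\le C|\theta-\theta'|.\tag{7}
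$$

In particular $J+|\nabla J|\le C$. The velocity is $C$-Lipschitz in $t$ along the solution, so the local Euler error is at most $C\kappa^2$. Hence

$$
\|\mathbf X(t)-\mathbf X^{[m]}\|_{\infty,\omega}\le C/M\qquad\text{for }|t-t_m|\le\kappa.\tag{8}
$$

**Lemma 8.** *Let unprimed and primed operators be evaluated at $(\mathbf X,t,\theta)$ and $(\mathbf X',t',\theta')$. Suppose that $\mathbf X,\mathbf X',\mathbf A$ are bounded by $C$ in $\|\cdot\|_{\infty,\omega}$, and that $\|\mathbf X-\mathbf X'\|_{\infty,\omega}+|t-t'|+|\theta-\theta'|\le C\eta$ with $\eta\le1$. Then for every $\mathbf A'$,*

$$
\|\mathcal D_X\mathbf A-\mathcal D_X'\mathbf A'\|_{1,\omega}+|\mathcal D_\theta\mathbf A-\mathcal D'_\theta\mathbf A'|\le C\|\mathbf A-\mathbf A'\|_{1,\omega}+C\rho_\omega(\eta).
$$

*Proof.* At node $i$, the inputs and outputs of corresponding activations differ by at most $C\eta\omega_i$. By AS1, $|\widehat{\mathbf X}_{if}^{(\ell)}-\widehat{\mathbf X}'^{(\ell)}_{if}|\le C\min\{1,\eta\omega_i\}$. By (5), $|\mathbf A_{if}^{(\ell)}|\le C\omega_i$. Therefore

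$$
\|\widehat{\mathbf X}^{(\ell)}\odot\mathbf A^{(\ell)}-\widehat{\mathbf X}'^{(\ell)}\odot\mathbf A'^{(\ell)}\|_{1,\omega}\le B\|\mathbf A^{(\ell)}-\mathbf A'^{(\ell)}\|_{1,\omega}+C\rho_\omega(\eta).
$$

Changing the filters in (5) adds at most $C\eta\le C\rho_\omega(\eta)$. Downward induction on $\ell$ proves the bound for every $\mathbf A^{(\ell)}$, and hence for $\mathcal D_X$.

In (6), changing the filter and the first argument of the inner product costs $C\eta$. By duality, the change in the second argument is controlled by the preceding display. ∎

**Proof of Theorem 3.** Put $\mathbf V:=\mathbf X^{[M]}-\mathbf Y$ and

$$
\Pi:=(\mathbf I+\kappa\mathcal D_X^{[m+1]})\cdots(\mathbf I+\kappa\mathcal D_X^{[M-1]}),
$$

with $\Pi=\mathbf I$ when $m=M-1$. Then $\mathbf G^{[m+1]}=\Pi\mathbf V$ and $\mathbf A^{[m]}=\Pi(\mathbf I+\kappa\mathcal D_X^{[M]})\mathbf V$. Thus

$$
\mathbf A^{[m]}-\mathbf G^{[m+1]}=\kappa\,\Pi\mathcal D_X^{[M]}\mathbf V,\qquad\mathbf G^{[m]}-\mathbf G^{[m+1]}=\kappa\,\mathcal D_X^{[m]}\Pi\mathbf V .
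$$

With respect to $\|\cdot\|_n$, the operator $\Pi$ has norm at most $(1+C\kappa)^M\le C$, and $\mathbf V,\mathcal D_X^{[m]},\mathcal D_\theta^{[m]}$ are bounded by $C$. Both claims follow. Only the bounds on $\sigma(0)$ and $\sigma'$ were used. ∎

**Proof of (3).** For two parameter values, the terminal adjoints differ by at most $C\eta$ in $\|\cdot\|_{1,\omega}$, by (7). Lemma 8 and Grönwall's inequality bound their difference by $C\rho_\omega(\eta)$ at all times. Applying Lemma 8 to the integrand of $\nabla J$ gives the first bound.

For the second, let $e_m:=\|\mathbf A(t_m)-\mathbf G^{[m]}\|_{1,\omega}$, so that $e_M\le C/M$. For $t\in[t_m,t_{m+1}]$ we have $\|\mathbf A(t)-\mathbf G^{[m+1]}\|_{1,\omega}\le e_{m+1}+C\kappa$. Integrating the adjoint equation over this interval and using (8) and Lemma 8 gives

$$
e_m\le(1+C\kappa)e_{m+1}+C\kappa\rho_\omega(1/M).
$$

Hence $e_m\le C\rho_\omega(1/M)$ for all $m$, and Lemma 8 yields

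$$
|\mathcal D_\theta^{(t)}\mathbf A(t)-\mathcal D_\theta^{[m]}\mathbf G^{[m+1]}|\le C\rho_\omega(1/M),\qquad t\in[t_m,t_{m+1}].\tag{9}
$$

By Theorem 3, (9) also holds with $\mathbf A^{[m]}$ in place of $\mathbf G^{[m+1]}$. Integration over $t$ completes the proof. ∎

## Appendix B. Construction of the Estimators

The constants in the recursion below are raised to arbitrarily high powers, so they must not depend on $\omega$. We arrange for hubs to contribute only additive costs.

### B.1 A path representation

A *site* is a tuple $e=(i,f,\ell,t)$ with $0\le\ell\le L$. Define

$$
\begin{aligned}
v(e)&:=\mathbf X_{if}(t)/\omega_i,&\quad\psi_e(x)&:=x,&\quad b(e)&:=\mathbf Z_{if}/\omega_i&&\text{if }\ell=0,\\
v(e)&:=\widetilde{\mathbf X}^{(\ell)}_{if}(t)/\omega_i,&\psi_e(x)&:=\sigma(\omega_ix)/\omega_i,&b(e)&:=0&&\text{if }\ell\ge1.
\end{aligned}
$$

By (7), $|v|\le C$. Every $\psi_e$ is $B$-Lipschitz with $|\psi_e(0)|\le B$. A *transition* from $e$ produces a site $e'$ and a weight $w$ as follows.

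- If $\ell\ge1$, draw $(g,k)$ uniformly and take $k$ steps of $\mathbf P$ from $i$, ending at $j$. Set $e':=(j,g,\ell-1,t)$. Set $w:=FK2^kh_{fgk}^{(\ell,t)}$ if all steps were jumps, and $w:=0$ otherwise.
- If $\ell=0$, draw $t'$ uniformly in $[0,T]$. If $t'<t$, set $e':=(i,f,L,t')$ and $w:=T$. Otherwise the transition is *killed*, and expressions involving $e'$ are read as zero.

We have $|w|+|\nabla_\theta w|\le C$, and the GNDE becomes

$$
v(e)=b(e)+\mathbb E\big[w\,\psi_{e'}(v(e'))\big].\tag{10}
$$

Let $Qy(e):=\mathbb E\,y(e')$. One in every $L+1$ transitions draws a time, and survival requires these times to decrease. Consequently

$$
Q^m1\le a_m:=1/\lfloor m/(L+1)\rfloor!\,,\qquad\sum_mC_0^ma_m<\infty\quad\text{for every }C_0.\tag{11}
$$

Start from $e_0=(i_0,f,0,T)$ with $i_0\sim\nu$ and $f$ uniform, and put $y_0:=\mathbf Y_{i_0f}/\omega_{i_0}$. Let $e_0,\dots,e_N$ be the sites visited before killing, with nodes $i_j$ and weights $w_1,\dots,w_N$. Conditionally on the drawn times and hop counts, which determine $N$, each $i_j$ has law $\nu$. Thus for every fixed $C_0$ and every function $y\ge0$ on the nodes,

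$$
\mathbb E\Big[C_0^N\sum_{j=0}^Ny(i_j)\Big]\le C\,\mathbb E_\nu y.\tag{12}
$$

We have $J=\frac12F\|\omega\|_n^2\,\mathbb E(v(e_0)-y_0)^2$. The law of the sites does not depend on $\theta$, and $\nabla_\theta v$ is bounded. Differentiate (10) and iterate; the remainder vanishes by (11). This gives $\nabla J=\mathbb E\,\Gamma(v)$, where

$$
\Gamma(v):=F\|\omega\|_n^2\,(v(e_0)-y_0)\sum_{m=1}^N(\nabla_\theta w_m)\,\psi_{e_m}(v(e_m))\prod_{j=1}^{m-1}w_j\psi'_{e_j}(v(e_j)).\tag{13}
$$

Fix $\eta\in[0,1]$ and set $\bar\omega_i:=\min\{\omega_i,1/\eta\}$, with $\bar\omega=\omega$ if $\eta=0$. At sites with $\ell\ge1$ and $\omega_i>1/\eta$, replace $\psi_e$ by

$$
\bar\psi_e(x):=\sum_{k\in\mathbb Z}\psi_e(k\eta)\,\mathsf B(x/\eta-k),
$$

where $\mathsf B$ is the centered quadratic B-spline. Elsewhere set $\bar\psi_e:=\psi_e$. The sum has at most three nonzero terms, and its derivative linearly interpolates difference quotients of $\psi_e$. Hence, at every site,

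$$
|\bar\psi_e-\psi_e|\le C\eta,\qquad|\bar\psi_e'|\le B,\qquad\mathrm{Lip}(\bar\psi_e')\le2B\bar\omega_i .
$$

Let $\bar v$ solve (10) with $\bar\psi$ in place of $\psi$; this is again a Lipschitz ODE. Since $|\bar v-v|\le C\eta+CQ|\bar v-v|$, iteration and (11) give

$$
|\bar v-v|\le C\eta.\tag{14}
$$

### B.2 Preliminary estimates and removal of bias

The first lemma is the multilevel Picard method, adapted to (10).

**Lemma 9.** *For $\delta,\epsilon\in(0,1]$ and every site $e$, there is an estimate $\hat v$ of cost at most $C\epsilon^{-2-\delta}$ with $\mathbb E|\hat v-\bar v(e)|^4\le\epsilon^4$.*

*Proof.* Fix an integer $m\ge2$. Let $V_0:=0$. For $k\ge1$, let $V_k(e)$ be $b(e)$ plus the sum, over $0\le l<k$, of the average of $m^{k-l}$ independent copies of

$$
\Delta_l:=w\big[\bar\psi_{e'}(V_l(e'))-\mathbf 1_{l\ge1}\bar\psi_{e'}(V_{l-1}(e'))\big].
$$

Each copy uses a fresh transition and fresh recursive calls. Put $u_k(e):=\mathbb E|V_k(e)-\bar v(e)|^4$.

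The means telescope, so $|\mathbb EV_k-\bar v|\le C(Qu_{k-1})^{1/4}$. Also $\|\Delta_0\|_{L^4}\le C$, and $\|\Delta_l\|_{L^4}\le C(Qu_l)^{1/4}+C(Qu_{l-1})^{1/4}$ for $l\ge1$. Averaging $j$ independent copies of a centered variable multiplies its fourth moment by at most $3/j^2$. Therefore, with $C$ independent of $m$,

$$
u_k^{1/4}\le Cm^{-k/2}+C\sum_{l<k}m^{-(k-1-l)/2}(Qu_l)^{1/4}.
$$

Let $\chi:=\sum_{j\ge0}m^{2j}Q^j1$. By (11), $1\le\chi\le C_m$, and clearly $Q\chi\le m^{-2}\chi$. The numbers $z_k:=m^{k/2}\sup_e(u_k/\chi)^{1/4}$ thus satisfy $z_k\le C+C\sum_{l<k}z_l$. It follows that $u_k^{1/4}\le C_m(C_1/\sqrt m)^k$, with $C_1$ independent of $m$.

The costs satisfy $c_k\le C+\sum_{l<k}m^{k-l}(C+c_l+c_{l-1})$, with $c_{-1}=c_0=0$, so $c_k\le C(3m)^k$. Choose $m$ with $3m\le(\sqrt m/C_1)^{2+\delta}$, and then the least $k$ for which the error bound is at most $\epsilon$. ∎

**Lemma 10.** *Let $\delta\in(0,1]$, let $e$ be a site with node $i$, and let $\varphi$ satisfy $|\varphi(0)|\le C$, $|\varphi'|\le C$ and $\mathrm{Lip}(\varphi')\le C\bar\omega_i$. From independent copies of a variable $U$ with mean $\bar v(e)$ and finite second moment, one can construct $\hat\varphi$ with*

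$$
\mathbb E\hat\varphi=\varphi(\bar v(e)),\qquad\mathbb E\hat\varphi^2\le C(1+\mathbb EU^2).
$$

*The number of copies is drawn in advance and has mean at most $C$. All other work has expected cost at most $C\bar\omega_i^\delta$.*

*Proof.* Write $x:=\bar v(e)$, $\gamma:=\delta/4$ and $\lambda:=\bar\omega_i^\gamma$. Then $|\varphi'(y)-\varphi'(z)|\le C\min\{1,\lambda|y-z|^\gamma\}$. For $j\ge0$, set

$$
\epsilon_j:=(2\lambda)^{-j},\qquad\vartheta_j:=\min\{1,\lambda\epsilon_j^\gamma\},\qquad m_j:=\lceil\epsilon_j^{-2}\rceil,\qquad q_j:=\frac{\vartheta_j}{2m_j}.
$$

Since $\vartheta_j\le\min\{1,2^{1-\gamma j}\}$, we have $\sum_j\vartheta_j\le C$ *uniformly in* $\lambda$.

Let $T_j$ denote the tangent line of $\varphi$ at a fresh estimate from Lemma 9, taken with accuracy $\epsilon_j$ and cost $C\epsilon_j^{-2-\gamma/2}$. Write $T_j'$ for its slope. Taylor's formula and Hölder's inequality give

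$$
\|T_j(x)-\varphi(x)\|_{L^2}\le C\epsilon_j\vartheta_j,\qquad\|T_j'-\varphi'(x)\|_{L^2}\le C\vartheta_j.\tag{15}
$$

Let $\bar U_j$ be the average of $m_j$ fresh copies of $U$, and set

$$
\Delta_j:=T_{j+1}(\bar U_j)-T_j(\bar U_j)=T_{j+1}(x)-T_j(x)+(T'_{j+1}-T'_j)(\bar U_j-x).
$$

By independence and (15),

$$
\mathbb E\Delta_j=\mathbb ET_{j+1}(x)-\mathbb ET_j(x),\qquad\mathbb E\Delta_j^2\le C\vartheta_j^2(1+\mathbb EU^2)/m_j .
$$

Propose a level $j$ with probability $2^{-j-1}$ and accept it with probability $2^{j+1}q_j\le1$. Return $T_0(U)+\Delta_j/q_j$ on acceptance and $T_0(U)$ otherwise.

The second moment is at most $2\mathbb ET_0(U)^2+2\sum_j\mathbb E\Delta_j^2/q_j\le C(1+\mathbb EU^2)$. The mean telescopes to $\lim_j\mathbb ET_j(x)=\varphi(x)$. The expected number of copies is $1+\sum_jq_jm_j\le C$. The remaining expected cost is at most

$$
C+C\sum_jq_j\epsilon_{j+1}^{-2-\gamma/2}\le C+C\lambda(2\lambda)^{2+\gamma/2}\sum_j\epsilon_j^{\gamma/2}\le C\lambda^4=C\bar\omega_i^\delta .\qquad∎
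$$

### B.3 Forward values

**Proposition 11.** *For every site $e$ there is an estimator $U(e)$ with $\mathbb EU(e)=\bar v(e)$ and $\mathbb EU(e)^2\le C$. Its expected cost at node $i$ is at most $\mathsf c_i$, where $\mathsf c\ge\bar\omega^\delta$ and $\|\mathsf c\|_{L^q(\nu)}\le C\|\bar\omega^\delta\|_{L^q(\nu)}$ for all $q\ge1$.*

*Proof.* Make one transition and return $U(e):=b(e)+w\hat\varphi$. Here $\hat\varphi$ comes from Lemma 10 with $\varphi=\bar\psi_{e'}$, and its copies are recursive calls to $U(e')$.

The tree of calls is drawn independently of the returned values. Its $m$-th generation has expected size at most $C^ma_m$, so the tree is finite almost surely.

Let $U^{\langle m\rangle}$ be obtained by replacing each call in generation $m$ by the exact value of $\bar v$. By Lemma 10 and induction, $\mathbb EU^{\langle m\rangle}=\bar v$, and the second moments satisfy $s_0\le C$ and $s_{m+1}\le C+CQs_m$. By (11), $\sup_ms_m\le C$. Almost surely $U^{\langle m\rangle}=U$ for all large $m$. Fatou's lemma and uniform integrability now give both moment claims.

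A single call has expected cost at most $C+CQ\bar\omega^\delta$, excluding its descendants. Summing over generations bounds the total by $\sum_mC^{m+1}Q^m\bar\omega^\delta$. In $m$ transitions the node takes at most $mK$ steps of $\mathbf P$. The number of steps and the event of survival are independent of the walk. We may therefore take

$$
\mathsf c:=\sum_{m\ge0}C^{m+1}a_m\sum_{k=0}^{mK}\mathbf P^k\bar\omega^\delta .
$$

The norm bound follows from (11), because $\mathbf P$ is a contraction on $L^q(\nu)$. ∎

In particular, the product of two independent copies of $U(e_0)-y_0$, times $\frac12F\|\omega\|_n^2$, estimates $J$ with bias $C\eta$, bounded variance and expected cost $C\eta^{-\delta}$. Averaging $\lceil\eta^{-2}\rceil$ such estimates proves the statement about loss values in Section 7.

### B.4 Gradients

**Proposition 12.** *There is an estimator $\hat g_1$ with*

$$
|\mathbb E\hat g_1-\nabla J|\le C\,\mathbb E_\nu\min\{1,\eta\omega\},\qquad\mathbb E|\hat g_1|^2\le C\,\mathbb E_\nu\bar\omega,\qquad\mathbb E[\mathrm{cost}]\le C\,\mathbb E_\nu\bar\omega^{1+\delta}.
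$$

*Proof.* Draw the path in (13) and let $\omega_*:=\max_j\omega_{i_j}$. If $\omega_*>1/\eta$, return zero. Otherwise, return $\omega_*\widehat\Gamma$ with probability $1/\omega_*$, and zero with the remaining probability. Here $\widehat\Gamma$ is obtained from $\Gamma(\bar v)$ by replacing its unknown factors with independent unbiased estimates, as follows.

- For $\bar v(e_0)$, use Proposition 11.
- For $\psi_{e_m}(\bar v(e_m))$, use Lemma 10 with copies of $U(e_m)$.
- For a factor $\psi_e'(\bar v(e))=\sigma'(\omega_i\bar v(e))$, apply Lemma 10 to $\varphi(x):=\sigma'(\omega_ix)/\omega_i$. This is permitted by AS1, since $\bar\omega_i=\omega_i$ along the path. Multiply the result by $\omega_i$ and average $\lceil\omega_i^2\rceil$ independent copies. At sites with $\ell=0$ this factor is simply $1$.

Each estimate has second moment at most $C$, and expected cost at most $C\omega_i^2\mathsf c_i$ at node $i$. Each summand of (13) is a product of distinct factors. Hence, given the path,

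$$
\mathbb E\widehat\Gamma=\Gamma(\bar v),\qquad\mathbb E|\widehat\Gamma|^2\le C^{N+1}.
$$

On every path $|\Gamma(v)|\le C^{N+1}$, and (14) gives $|\Gamma(\bar v)-\Gamma(v)|\le C^{N+1}\eta\omega_*$. The bias is thus at most $\mathbb E[C^{N+1}\min\{1,\eta\omega_*\}]$. The second moment is at most $\mathbb E[C^{N+1}\min\{\omega_*,1/\eta\}]$. The first two claims follow from (12).

Given the path, the expected cost is at most $C\sum_j\bar\omega_{i_j}\mathsf c_{i_j}$, because evaluation takes place only if $\omega_*\le1/\eta$, and then with probability $1/\omega_*$. By (12), Hölder's inequality and Proposition 11, the total expected cost is at most

$$
C\,\mathbb E_\nu[\bar\omega\mathsf c]\le C\|\bar\omega\|_{L^{1+\delta}(\nu)}\|\mathsf c\|_{L^{1+1/\delta}(\nu)}\le C\,\mathbb E_\nu\bar\omega^{1+\delta}.\qquad∎
$$

**Proof of Theorem 4.** Item 2 is Proposition 12 with $\eta=0$. For item 1, write $\rho:=\rho_\omega(\eta)\le B$. Then $\hat g_1$ has bias at most $C\rho$, second moment at most $C\rho/\eta$, and expected cost at most $C\rho\eta^{-1-\delta}$. Average $\lceil1/(\eta\rho)\rceil$ independent copies. ∎

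**Proof of Theorem 5.** None of the random choices above depends on $\theta$, $\mathbf Z$ or $\mathbf Y$. One run therefore reads a set of nodes on which the estimator can be evaluated for every $\theta$.

Take an $\eta$-net of $\Theta$ with at most $(C/\eta)^S$ points. Make $\lceil C\log(2/\eta)\rceil$ independent runs of Theorem 4(1), with $\delta/2$ in place of $\delta$. At each net point, take the coordinatewise median and clip it to the known bound on $\nabla J$. By Chebyshev's and Hoeffding's inequalities and a union bound, all errors on the net are at most $C\rho_\omega(\eta)$, except with probability $\eta\le\rho_\omega(\eta)$. Extend $\hat g$ to $\Theta$ using a nearest net point. The first claim follows from (3).

Let $\hat\theta$ minimize, over the net, the gap computed with $\hat g$. The true and estimated gaps differ by at most $2\sqrt S\sup|\hat g-\nabla J|$. A minimizer of $J$ has gap zero, so by (3) some net point has gap at most $C\rho_\omega(\eta)$. This proves the second claim.

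For the last claim we use the Frank–Wolfe iteration, as in Reddi et al. (2016). Let $\hat g_k$ be a fresh estimate of $\nabla J(\theta_k)$ from Theorem 4(1). Let $\theta_k'$ minimize $\langle\hat g_k,\cdot\rangle$ over $\Theta$, and set $\theta_{k+1}:=\theta_k+\eta(\theta_k'-\theta_k)$. By (3),

$$
J(\theta_{k+1})\le J(\theta_k)-\eta\,\mathrm{Gap}(\theta_k)+C\eta|\hat g_k-\nabla J(\theta_k)|+C\eta\rho_\omega(\eta).
$$

Sum over $\lceil\eta^{-2}\rceil$ iterations and use $0\le J\le C$. A uniformly chosen iterate then has expected gap at most $C\eta+C\rho_\omega(\eta)\le C\rho_\omega(\eta)$. ∎

## Appendix C. Lower Bounds

All constants in this appendix are absolute.

### C.1 The architecture

Take $F=3$, $L=2$, $S=1$, $T=1$ and $\sigma(x)=\log\frac{1+e^x}2$. Set

$$
\Phi:=\sum_{0\le k<K}2^{-k}\mathbf L^k,\qquad u:=\Phi\mathbf 1=\omega^K,\qquad q(x):=\sigma(x)+\sigma(-x)=2\log\cosh(x/2).
$$

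The matrix $\Phi$ is symmetric and entrywise nonnegative, with spectral norm at most $2$. The function $q$ is even, convex and nonnegative, and $q'(x)=\tanh(x/2)$.

Fix $\beta\in\{0,1\}$. With $s:=\Phi\mathbf X_1+(\theta-\beta t^2)\Phi\mathbf X_2$, define the two layers by

$$
\mathbf X^{(1)}:=\big(\sigma(s),\ \sigma(\mathbf X_2),\ \sigma(-s)\big),\qquad
\mathbf X^{(2)}:=\Big(\sigma\big(\tfrac{\sigma^{-1}(2\beta t)}{\sigma(1)}\mathbf X_2^{(1)}\big),\ \mathbf 0,\ \sigma\big(\Phi(\mathbf X^{(1)}_1+\mathbf X_3^{(1)})\big)\Big).
$$

AS0 and AS1 hold with $B=7$, and the filters are time-independent when $\beta=0$. The data are $\mathbf Z=(\xi,\mathbf 1,\mathbf 0)$ and $\mathbf Y=(\mathbf 0,\mathbf 0,-\mathbf 1)$. The GNDE reduces to

$$
\dot{\mathbf X}_1=2\beta t\mathbf 1,\qquad\mathbf X_2=\mathbf 1,\qquad\dot{\mathbf X}_3=\sigma(\Phi q(s)).
$$

Along the exact solution, $s=\Phi\xi+\theta u$ is constant in time. With $\Xi(y):=\frac12(1+\sigma(y))^2$, we obtain

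$$
J(\theta)=\mathrm{const}+\langle\mathbf 1,\Xi(\Phi q(s))\rangle_n,\qquad J'(\theta)=\big\langle\Xi'(\Phi q(s)),\Phi(q'(s)\odot u)\big\rangle_n.\tag{16}
$$

For $y\ge0$ we have $\Xi'(y)\ge\frac12$ and $0\le\Xi''(y)\le1+(1+y)e^{-y}\le2$. In particular $J$ is convex.

### C.2 Perturbation and discretization

**Proof of (4).** Take $\beta=1$ and $\xi=\mathbf 0$. Then $J'(0)=0$. Since $\tanh(x/2)\ge\frac25\min\{1,x\}$ for $x\ge0$, (16) and the symmetry of $\Phi$ give

$$
J'(\eta)\ge\tfrac12\langle u,q'(\eta u)\odot u\rangle_n\ge\tfrac15\rho_K(\eta).
$$

Euler's method gives $\mathbf X_1^{[m]}=(t_m^2-\kappa t_m)\mathbf 1$. At $\theta=0$ we therefore have $s^{[m]}=-\kappa t_mu$ and $\mathbf X_3^{[M]}\ge0$.

The velocity does not depend on $\mathbf X_3$, so the third channel of both discrete adjoints is constant and equal to $\mathbf 1+\mathbf X_3^{[M]}$. The parameter affects only the third channel of the velocity. For both DTO and OTD,

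$$
g_M(0)=\kappa\sum_{m=0}^{M-1}\Big\langle(\mathbf 1+\mathbf X_3^{[M]})\odot\sigma'(\Phi q(s^{[m]})),\ \Phi(q'(s^{[m]})\odot u)\Big\rangle_n .
$$

The first argument is at least $\frac12$ entrywise, and the second is nonpositive. By (2), for $M\ge2$,

$$
-g_M(0)\ge\frac\kappa5\sum_{m=0}^{M-1}\rho_K(\kappa t_m)\ge\frac{\rho_K(\kappa)}5\cdot\frac{M-1}{2M}\ge\frac{\rho_K(1/M)}{20}.\qquad∎
$$

### C.3 Sampling

**Proposition 13.** *There is $c>0$ such that the conclusion of Theorem 6 holds for $\beta=0$, with $\rho_K(a\eta)$ in place of $\rho_K(\eta)$, whenever $a,\eta\in(0,1]$ and $k\ge1$ satisfy $a/\sqrt k\le c\rho_K(a\eta)$.*

Theorem 6 is the case $a=1$, by (2).

*Proof.* Let the $\zeta_i$ be independent with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Under the hypothesis $\mathbb P_\pm$, set $\xi_i:=a(\zeta_i\pm\eta)$ at every node of $k\mathcal G$.

*Step 1: the mean gradient.* On one copy of $\mathcal G$, define

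$$
\bar J(x):=\mathbb E\big\langle\mathbf 1,\Xi(\Phi q(a\Phi\zeta+xu))\big\rangle_n .
$$

This function is even, so $\mathbb E_\pm J'(0)=\pm\mu$ with $\mu:=\bar J'(a\eta)$.

The function $\Xi(y)-y/2$ is convex and nondecreasing on $[0,\infty)$. Its contribution to $\bar J$ is therefore convex and even, and has nonnegative derivative for $x\ge0$. Discarding it gives

$$
\mu\ge\frac1{2n}\sum_iu_i^2\,\mathbb E\,q'(a\eta u_i+N_i),\qquad N:=a\Phi\zeta .
$$

Each $N_i$ is symmetric, and $\mathbb EN_i^2\le a^2\sum_j\Phi_{ij}^2\le4a^2$. In particular $\mathbb P(|N_i|\le4)\ge\frac34$. For $y\ge0$,

$$
\mathbb E\,q'(y+N_i)=\int_0^y\mathbb E\,q''(z+N_i)\,dz\ge\tfrac34q''(5)\min\{1,y\}.
$$

Hence $\mu\ge c_1\rho_K(a\eta)$ for an absolute $c_1>0$.

*Step 2: concentration.* On one copy, write $s=s^0+N$ with $s^0:=\pm a\eta u$. The functions $\Xi',q,q'$ are Lipschitz on the relevant ranges, $|q'|\le1$, and $\|u\|_n\le2$. Changing the two arguments in (16) one at a time shows that $J'(0)$ differs from its value at $s^0$ by at most

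$$
C\|N\|_n+C\|N\odot u\|_n .
$$

This quantity has second moment at most $Ca^2$. On $k\mathcal G$, the gradient is an average of $k$ independent terms, so its variance is at most $Ca^2/k$. If $c$ is small enough, the hypothesis and Chebyshev's inequality give

$$
\mathbb P_\pm\big(\pm J'(0)\ge\mu/2\big)\ge\tfrac78.\tag{17}
$$

*Step 3: indistinguishability.* We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). The squared Hellinger distance between the two laws of one feature is

$$
\int\Big(\sqrt{f(x-\eta)}-\sqrt{f(x+\eta)}\Big)^2dx\le4\eta^2\|(\sqrt f)'\|_{L^2}^2=\pi^2\eta^2 .
$$

Stop the algorithm if it attempts to read more than $16c\eta^{-2}$ nodes. Under either hypothesis this happens with probability at most $\frac1{16}$. Whichever new node is chosen, it reveals a fresh independent feature. The stopped output is thus a function of internal randomness and at most $16c\eta^{-2}$ independent features.

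Squared Hellinger distance is subadditive over products, and total variation is at most Hellinger distance. For small $c$, the two laws of the original output therefore have total variation distance at most $4\pi\sqrt c+\frac18\le\frac14$.

*Step 4: conclusion.* For a gradient estimate, $\mathbb P_+(\hat g\le0)+\mathbb P_-(\hat g\ge0)\ge\frac34$. By (17), under one hypothesis the error is at least $\mu/2$ with probability at least $\frac38-\frac18=\frac14$.

For a trained parameter, $\mathbb P_+(\hat\theta\ge0)+\mathbb P_-(\hat\theta\le0)\ge\frac34$. If $\hat\theta\ge0$ and $J'(0)\ge\mu/2$, convexity gives

$$
\mathrm{Gap}(\hat\theta)\ge J'(\hat\theta)(\hat\theta+1)\ge\mu/2 .
$$

The other sign is symmetric. In both problems the expected error under one hypothesis is at least $\mu/8$, so the same holds for some fixed data. ∎

## Appendix D. Proofs of the Criterion and of the Degree Threshold

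**Proof of Theorem 1.** Write $\omega=\omega^\infty$. For every $R$,

$$
\frac1n\sum_{\omega_i>1/\eta}\omega_i^2\le\rho_\infty(\eta)\le4\eta R+\frac1n\sum_{\omega_i>R}\omega_i^2 .
$$

Thus (a) is equivalent to $\sup_{\mathfrak F}\rho_\infty(\eta)\to0$ as $\eta\to0$. Under this condition, Theorems 2, 4 and 5 give (b)–(e).

Suppose that (a) fails. By monotonicity, there is $c_0\in(0,1)$ with $\sup_{\mathfrak F}\rho_\infty(\eta)>2c_0$ for all $\eta>0$. The function $x\mapsto x^2\min\{1,\eta x\}$ has derivative at most $3x$, so

$$
\rho_\infty(\eta)-\rho_K(\eta)\le3\|\omega^\infty\|_n\|\omega^\infty-\omega^K\|_n\le12\cdot2^{-K}.
$$

Fix $K$ with $12\cdot2^{-K}\le c_0$. Then for every $\eta>0$, some graph in $\mathfrak F$ has $\rho_K(\eta)\ge c_0$. By (4), both (b) and (c) fail.

Now let $c\le1$ be the constant of Proposition 13 and set $a:=cc_0$. Given any budget, choose $\eta\le1$ so that $c\eta^{-2}$ exceeds it, and choose $\mathcal G\in\mathfrak F$ with $\rho_K(a\eta)\ge c_0$. Proposition 13 applies to $\mathcal G$ itself, with $k=1$, and gives an error of at least $cc_0$. This number does not depend on the budget, so (d) and (e) fail. ∎

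**Proof of Theorem 7.** On $\mathfrak G_p$, the degree envelope satisfies

$$
\rho_\omega(\eta)\le\eta^r\frac1n\sum_i\omega_i^{2+r}\le B\eta^r .
$$

Theorems 2, 4 and 5 give the upper bounds in items 1 and 2. For $p>3/2$, Theorem 4(2) with $\delta=\min\{1,2p-3\}$ gives the estimator in item 3. Averaging its copies attains accuracy $\varepsilon$ at cost $\mathcal O(\varepsilon^{-2})$.

For the lower bounds, let $D:=\lceil\eta^{-2}\rceil$. Let $\mathcal G$ consist of a star with $D$ leaves and $\lceil D^p\rceil$ disjoint edges. Then $D^p\le n\le6D^p$, and the $p$-th degree moment is at most $2$. Hence $k\mathcal G\in\mathfrak G_p$ for every $k$. At the center of the star, $(\mathbf L\mathbf 1)_i=\sqrt D$. Together with (2), this gives

$$
\rho_2(\eta)\ge\max\{\eta,\ D^{1-p}/48\}\ge c'\eta^r
$$

for an absolute $c'>0$. The lower bound in item 1 follows from (4). The lower bound in item 2 follows from Theorem 6 on choosing $cc'\eta^r=2\varepsilon$.

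If $p<3/2$, an unbiased estimator of bounded variance and cost would give accuracy $\varepsilon$ at cost $\mathcal O(\varepsilon^{-2})$. This contradicts item 2, since $2/r>2$.

For $p=1$, the same graphs have $\rho_2(\eta)\ge1/48$ for every $\eta$. Condition (a) of Theorem 1 therefore fails, and so do (b)–(e). ∎
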